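\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\title{Undecidability of Global Stability for a\\ Bilevel Proximal Gradient Descent Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many warm-started inner iterations the bilevel proximal gradient algorithm of Cunis and Kolmanovsky needs on a given problem. We prove that this number is not computable. For every fixed number of inner iterations, global asymptotic stability is undecidable. This holds for strongly convex linear quadratic design problems with rational data, box constraints, and a large but fixed dimension. The step sizes are the inverse Lipschitz constants of the inner gradient and of the value function's gradient on the design set. No constraint is active at the solution, which is locally exponentially stable. Stability is not monotone either: if the dimension may vary, the iteration counts for which it fails can form any finite set. Both effects are caused by input bounds that no optimal input touches. For strongly convex quadratic problems without input bounds, all limit points have period at most two. Stability then reduces to a matrix inequality if the optimal design is interior, and deciding it is coNP-complete in general.
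\end{abstract}

\noindent\emph{Keywords:} Bilevel optimization, Input-to-state stability, Proximal gradient descent, Stability of nonlinear systems, Undecidability.

\section{Introduction}

A nested method for control-aware design updates the plant parameters along the gradient of an optimal control cost. Each gradient requires the solution of an optimal control problem, so it is tempting to run only $\kappa$ iterations of the inner solver, starting from its previous output. \citet{CK} studied this scheme with proximal gradient descent in both loops and an input-constrained linear quadratic inner problem. Their small-gain analysis, based on input-to-state stability (ISS), gives a number $K$ such that the scheme is asymptotically stable for all $\kappa\ge K$.

Many other sufficient conditions are known for related schemes. \citet{ADL} let the inner tolerance decrease. \citet{Ji}, \citet{DV}, and \citet{Zhou} keep the inner effort fixed and restrict the outer step size, and \citet{Anand} analyze a warm-started scheme for co-design. One can also tune the outer step to the curvature of the cost at fixed input, which may far exceed the curvature of the value function. The scheme then becomes a block descent method of the kind studied by \citet{BST}. These results do not determine how many inner iterations a given problem really needs. For a strongly convex quadratic problem with box constraints, one would expect that this number can be computed, and that further inner iterations never destroy stability.

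We show that both expectations are wrong. We consider a class of such problems on which the exact outer iteration reaches the optimum in one step and every inner iteration reduces the error at least eightfold. No constraint is active at the solution, and the scheme is locally exponentially stable for every $\kappa$. From a Turing machine and a number $\kappa_0$, we construct a problem in this class with rational data and fixed dimension. The scheme is globally asymptotically stable for every $\kappa\ne\kappa_0$, and it is so for $\kappa_0$ if and only if the machine halts from every configuration. Hence global stability and ISS are undecidable, and every algorithm that computes a valid $K$ is conservative by an unbounded factor (Theorem~\ref{thm:main}). If the dimension may vary, any finite set of values of $\kappa$ can be the set on which stability fails (Corollary~\ref{cor:sets}). Section~\ref{sec:special} shows that the question is decidable once the input bounds are removed.

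The closest earlier results are those of \citet{BBKT}, who proved that stability of saturated linear systems is undecidable, and of \citet{Lofberg}, who proved the same for linear model predictive control. In those settings a freely chosen system evolves in the loop. Here only the optimizer evolves, on a single strongly convex quadratic program. Its variables interact through a symmetric Hessian, so every influence of one variable on another is returned. We break this symmetry by letting the residual error of the inner loop push different inputs against their bounds at even and odd iterations. The idea of directing a symmetric network by a clock is known from Hopfield networks \citep[e.g.,][]{Orponen}. The additional difficulty is that our clock has to stop, from every initial state, unless it drives a correct and endless computation. As \citet{BBKT} do, we rely on the theorem of \citet{Hooper} and on stack encodings due to \citet{Moore} and \citet{SS}.

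\paragraph*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\preceq$ for the semidefinite order. The projection onto a closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$. The map $\sat$ clips each component of a vector to $[0,1]$, and $[t]_+=\max\{t,0\}$. The unit vectors are $\mathbf e_i$, and $\one$ is the vector of ones. A superscript $+$ denotes the value after one outer iteration.

\section{Preliminaries}

\subsection{Problem Statement}
For inputs $u\in\mathbb R^m$ and design parameters $p\in\mathbb R^l$, consider the cost
\begin{equation}\label{eq:cost}
J(u,p)=\tfrac12(u-Gp)^\top H(u-Gp)+\tfrac12(p-p_\circ)^\top W(p-p_\circ)
\end{equation}
with $H,W\succ0$. Up to a constant and a shift of $u$, every strongly convex quadratic has this form. An \emph{instance} consists of rational $G,H,W,p_\circ$, compact boxes $\cU\subset\mathbb R^m$ and $\cP\subset\mathbb R^l$ with rational bounds, and rational step sizes $\mu,\nu>0$. Its value function is $\bar J(p)=\min_{u\in\cU}J(u,p)$.

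Every instance is a linear quadratic design problem as in \citet[Section~4]{CK}, with dynamics $x_{k+1}=Ax_k+Bu_k+Ep$. To see this, take horizon one, $A=I$, $[B\ E]=I$, and input weight $R=\varepsilon I$. Choose the rational $\varepsilon>0$ so small that the terminal weight $S=\nabla^2J-\diag(R,0)$ is positive definite. With $x_0=S^{-1}\nabla J(0,0)$, the control cost equals $J$ up to a constant.

When the penalties are the indicator functions of $\cU$ and $\cP$, the bilevel proximal gradient scheme reads
\begin{subequations}\label{eq:scheme}
\begin{align}
u^\ell_{k+1}&=\Pi_{\cU}\big[u^\ell_k-\mu H(u^\ell_k-Gp^\ell)\big],\qquad k=0,\dots,\kappa-1,\label{eq:inner}\\
p^{\ell+1}&=\Pi_{\cP}\big[p^\ell-\nu W(p^\ell-p_\circ)+\nu G^\top H(u^{\ell+1}-Gp^\ell)\big],\label{eq:outer}
\end{align}
\end{subequations}
where $u^\ell_0=u^\ell$ and $u^{\ell+1}=u^\ell_\kappa$. The scheme is \emph{globally asymptotically stable} (GAS) if the minimizer of $J$ on $\cU\times\cP$ is Lyapunov stable and attracts every solution in $\cU\times\cP$. Define
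\[
\cF=\{\kappa\ge1 \mid \eqref{eq:scheme}\text{ is not GAS}\},\qquad K=1+\sup(\cF\cup\{0\}).
\]
Thus $K$ is the least number such that the scheme is GAS for all $\kappa\ge K$.

\begin{problem}
Given an instance, determine $\cF$ and $K$.
\end{problem}

\subsection{Benign Instances}

\begin{definition}
An instance is \emph{benign} if $\mu=\nu=1$, $W=I$, and
\[
\tfrac78I\preceq H\preceq I,\qquad G^\top(I-H)G\preceq\tfrac1{16}I,\qquad p_\circ\in\operatorname{int}\cP,\qquad G\cP\subset\operatorname{int}\cU .
\]
\end{definition}

In a benign instance, the optimal input for any $p\in\cP$ is $Gp$, which touches no bound. Hence $\bar J(p)=\frac12|p-p_\circ|^2$ on $\cP$, and one exact outer step reaches $p_\circ$. The gradient $\nabla_uJ(\cdot,p)$ is $1$-Lipschitz, and so is $\nabla\bar J$ on $\cP$. This is the step size condition of \citet{CK}, which we understand on $\cP$. Their remaining assumption follows from convexity, as they note.

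The following elementary small-gain estimate will be used three times.

\begin{property}\label{prop:gain}
If nonnegative numbers satisfy $\omega_1^+\le\omega_2/16$ and $\omega_2^+\le\omega_2/8+\omega_1+\omega_1^+$, then
\[
4\omega_1^++\omega_2^+\le\omega_1+\tfrac7{16}\omega_2\le\tfrac12(4\omega_1+\omega_2).
\]
\end{property}

\begin{lemma}\label{lem:benign}
Consider a benign instance.
\begin{enumerate}
\item[(a)] For every $\kappa\ge1$, the scheme is locally exponentially stable. It is globally exponentially stable if $\cU$ is replaced by $\mathbb R^m$.
\item[(b)] The scheme is GAS if $8^\kappa\ge16\|G\|^2$. In particular, $\cF$ is finite.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y=I-H$ and $e=u-Gp$, so that $\|Y\|\le\frac18$ and $\|Y^{1/2}G\|\le\frac14$. Without input bounds,
\[
p^+=\Pi_\cP[p_\circ+G^\top HY^\kappa e],\qquad e^+=Y^\kappa e-G(p^+-p).
\]
Property~\ref{prop:gain} applies to $\omega_1=\frac14|p-p_\circ|$ and $\omega_2=|Y^{1/2}e|$. Together with $|e^+|\le\omega_2+4\|G\|(\omega_1+\omega_1^+)$, it gives global exponential stability. Near $(Gp_\circ,p_\circ)$ the input bounds do not affect the iteration, which proves (a).

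With input bounds, $Gp\in\cU$ and nonexpansiveness of $\Pi_\cU$ give
\begin{equation}\label{eq:contract}
|u^+-Gp|\le8^{-\kappa}|e|,\qquad |p^+-p_\circ|\le8^{-\kappa}\|G\|\,|e|.
\end{equation}
For (b), apply Property~\ref{prop:gain} to $\omega_1=\|G\|\,|p-p_\circ|$ and $\omega_2=|e|$.
\end{proof}

\begin{remark}\label{rem:iss}
For benign instances, GAS is equivalent to ISS with respect to an additive gradient error $d$ in \eqref{eq:outer}. Clearly, ISS implies GAS. Conversely, GAS on a compact set entails uniform attraction. By Lemma~\ref{lem:benign}(a), some fixed number of outer iterations then halves the distance to the solution from every state. As the update is Lipschitz in the state and in $d$, the error changes the outcome of these iterations by at most a constant times $\sup_\ell|d^\ell|$. Summing a geometric series gives ISS.
\end{remark}

\subsection{Saturated Systems}
A \emph{saturated system} is a map $F(v)=\sat(Mv+h)$ on $[0,1]^n$ with rational $M$ and $h$. Its trajectories satisfy $v(t+1)=F(v(t))$. We call $F$ \emph{persistent} if some trajectory has last coordinate $v_n(t)=1$ for all $t\ge0$. We call it \emph{transient} if every trajectory has $v_n(t)=0$ for some $t$. A system may be neither.

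A deterministic one-tape Turing machine is \emph{immortal} if it runs forever from some configuration, with arbitrary state and arbitrary infinite tape content.

\begin{theorem}[\citealp{Hooper}]\label{thm:hooper}
No algorithm decides whether a given Turing machine is immortal.
\end{theorem}

\begin{lemma}\label{lem:machine}
From a Turing machine one can compute a saturated system of dimension $n=602$ that is persistent if the machine is immortal and transient otherwise.
\end{lemma}

The proof is given in the appendix. We have not tried to minimize $n$.

\section{Stability Analysis}
We first show that input bounds let the inner loop apply prescribed piecewise linear forces to the design. We then choose these forces so that the outer loop runs a saturated system, and finally account for all solutions of the interconnection. Throughout, fix an integer $\kappa_0\ge1$ and put
\[
L=16^{\kappa_0-1},\qquad\rho=\frac1{16L}.
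\]

\subsection{Saturated Inner Loop}
A \emph{gate} with \emph{slope} $\alpha$ is a function
\[
z(\xi,\sigma)=[a^\top\xi+\alpha\sigma-\beta]_+,\qquad \xi\in[0,1]^l,\quad\sigma\in\mathbb R,
\]
with rational coefficients such that $a^\top\xi<\beta$ on $[0,1]^l$. Thus a gate vanishes for all $\xi$ once $|\sigma|$ is small enough.

Let gates $z_j$ with coefficients $(a_j,\alpha_j,\beta_j)$ be given for $1\le j<m$. We build an instance with one input per gate and one further input, indexed by $0$. Choose a rational $\epsilon\in(0,1]$ with $144\kappa_0\epsilon^2\sum_j\alpha_j^2\le1$, and set
\[
r=(\tfrac14,\epsilon\alpha_1,\dots,\epsilon\alpha_{m-1})^\top,\qquad C=4L/\epsilon,\qquad D=\diag(C,1,\dots,1).
\]
Note that $C$ depends on the gates only through their slopes, and that
\begin{equation}\label{eq:r}
|r|^2\le\tfrac1{16}\big(1+\tfrac1{9\kappa_0}\big)\le\tfrac18 .
\end{equation}
Let $\tilde G$ have rows $a_0^\top,\dots,a_{m-1}^\top$, where $a_0$ is determined by $\tilde G^\top r=-(L/\epsilon)\mathbf e_1$. Choose a rational $\beta_0$ that exceeds $|a_j^\top\xi|+2L|r_j|/\epsilon$ for all $j\ge0$ and $\xi\in[0,1]^l$. The instance is given by $\mu=\nu=1$, $W=I$, and
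\begin{equation}\label{eq:instance}
\begin{gathered}
H=I-rr^\top,\qquad G=\tilde GD^{-1},\qquad p_\circ=\tfrac\rho4D\one,\\
\cP=D[0,1]^l,\qquad\cU=\prod_{j=0}^{m-1}[-\beta_0,\beta_j].
\end{gathered}
\end{equation}
It is benign, by \eqref{eq:r}, the definition of a gate, and $G^\top r=-\frac14\mathbf e_1$. We describe its dynamics in the variables
\[
\xi=D^{-1}p\in[0,1]^l,\qquad c=\xi_1,\qquad y=-\epsilon\, r^\top u/L .
\]

\begin{lemma}\label{lem:gates}
Every solution for the instance \eqref{eq:instance} has $y^\ell\in[-1,2]$ for all large $\ell$. Whenever $y\in[-1,2]$, one outer iteration satisfies
\begin{subequations}\label{eq:reduced}
\begin{align}
y^+&=c+\vartheta(y-c),\qquad\sigma=\lambda(c-y),\label{eq:y}\\
\xi^+&=\sat\Big(\tfrac\rho4\one-(1-\theta)\rho\sigma\mathbf e_1-D^{-2}\sum_{j\ge1}z_j(\xi,\sigma)a_j\Big)\label{eq:xi}
\end{align}
\end{subequations}
with state-dependent numbers $\theta,\vartheta\in[0,\frac18]$ and $\lambda\in(0,L]$. Moreover,
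\begin{equation}\label{eq:lambda}
\lambda\ge16\ \text{ if }\kappa<\kappa_0,\qquad 1\le\lambda\le\tfrac98\ \text{ if }\kappa=\kappa_0,\qquad\lambda\le\tfrac18\ \text{ if }\kappa>\kappa_0 .
\end{equation}
\end{lemma}
\begin{proof}
For the inner iterates $u_k$, put $s_k=\epsilon r^\top(u_k-\tilde G\xi)$. Then $s_0=L(c-y)$, $s_\kappa=L(c-y^+)$, and
\[
u_{k+1}=\Pi_\cU\big[\tilde G\xi+rs_k/\epsilon\big].
\]
Since $\cU$ is a box containing $\tilde G\xi$, the $j$th component of $u_{k+1}-\tilde G\xi$ equals $t_jr_js_k/\epsilon$ for some $t_j\in[0,1]$. Hence $s_{k+1}=\theta_ks_k$ with $\theta_k=\sum_jt_jr_j^2\in[0,|r|^2]$. This proves the first equation of \eqref{eq:y} for every state, with $\vartheta=\theta_0\cdots\theta_{\kappa-1}$. In particular, the distance from $y^\ell$ to $[0,1]$ tends to zero.

Now let $y\in[-1,2]$. Then $|s_k|\le2L$ for all $k$, so the bounds $\pm\beta_0$ are not reached. We may take $t_0=1$, which gives $\theta_k\ge\frac1{16}$, and
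\[
u_{k+1}-\tilde G\xi=rs_k/\epsilon-\big(0,z_1(\xi,s_k),\dots,z_{m-1}(\xi,s_k)\big)^\top .
\]
Set $\sigma=s_{\kappa-1}$, $\theta=\theta_{\kappa-1}$, and $\lambda=L\theta_0\cdots\theta_{\kappa-2}$. Then \eqref{eq:lambda} follows from \eqref{eq:r} and $(1+\frac1{9\kappa_0})^{\kappa_0}\le\frac98$. Since $r^\top(u_\kappa-\tilde G\xi)=\theta\sigma/\epsilon$, we obtain
\[
\tilde G^\top H(u_\kappa-\tilde G\xi)=-(1-\theta)L\epsilon^{-2}\sigma\mathbf e_1-\sum_{j\ge1}z_j(\xi,\sigma)a_j .
\]
The update \eqref{eq:outer} reads $\xi^+=\sat(\frac\rho4\one+D^{-2}\tilde G^\top H(u_\kappa-\tilde G\xi))$. As $C^{-2}L\epsilon^{-2}=\rho$, this is \eqref{eq:xi}.
\end{proof}

The scalar $\sigma$ measures how far the inner loop lags behind $c$. Its sign will select which gates act, and its size will reveal $\kappa$.

\subsection{Clocked Outer Loop}
Let $F(v)=\sat(Mv+h)$ be a saturated system of dimension $n$. We take $l=2n+2$ and write $\xi=(c,f,v,w)$ with $v,w\in[0,1]^n$. The scalars $c$ and $f$ form a clock, $v$ holds the state of $F$, and $w$ is a buffer. The first three gates are
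\begin{align*}
z_1&=\big[c+v_n-4f/\rho+\rho(\sigma-\tfrac12)-2\big]_+,\\
z_2&=\big[f+16(\sigma-2)\big]_+,\\
z_3&=\big[f-4C^2c/\rho-\rho(\sigma+\tfrac12)-1\big]_+ .
\end{align*}
No slope here or below involves $C$, so the definition is not circular.

The remaining gates move the data. With $\gamma=2+\sum_{i,j}|M_{ij}|$, define
\begin{align*}
V_0&=\tfrac\gamma2(|v|^2+|w|^2)+\tfrac\rho4\one^\top(v+w),\\
V_+&=V_0-v^\top w+\gamma\one^\top v,\\
V_-&=V_0-v^\top(Mw+h)+\gamma\one^\top w .
\end{align*}
Both $V_+$ and $V_-$ have positive definite rational Hessians. Complete the squares and write each positive rational coefficient as a sum of four rational squares. This expresses each of them, up to a constant, as a sum of $8n$ squares $\phi^2$ of rational affine functions of $(v,w)$. Choose a rational $\varrho$ with $|\phi|<\varrho/4$ on the cube for all these functions. For each term $\phi^2$ of $V_\pm$, add the two gates
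\[
\big[\phi+\varrho(\pm\sigma-\tfrac14)\big]_+,\qquad\big[-\phi+\varrho(\pm\sigma-\tfrac14)\big]_+ .
\]
Both vanish if $\pm\sigma\le0$. If $\pm\sigma\ge\frac12$, both are positive, and together they contribute $2\phi\nabla\phi=\nabla(\phi^2)$ to the sum in \eqref{eq:xi}.

We denote the resulting instance \eqref{eq:instance} by $\mathcal I(F,\kappa_0)$. It has $m=32n+4$ inputs. Whenever $y\in[-1,2]$, its clock obeys
\begin{subequations}\label{eq:clock}
\begin{align}
c^+&=\sat\big(\tfrac\rho4-(1-\theta)\rho\sigma-z_1/C^2+4z_3/\rho\big),\label{eq:c}\\
f^+&=\sat\big(\tfrac\rho4+4z_1/\rho-z_2-z_3\big).\label{eq:f}
\end{align}
\end{subequations}

\begin{lemma}\label{lem:step}
For $\mathcal I(F,\kappa_0)$, any $\kappa\ge1$, and any state with $y\in[-1,2]$, the following hold.
\begin{enumerate}
\item[(a)] If $\sigma\ge\frac12$, then $v^+=0$ and $w^+=\sat(v-\gamma w)$.
\item[(b)] If $\sigma\le-\frac12$, then $w^+=0$ and $v^+=\sat(Mw+h-\gamma v)$.
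\item[(c)] If $c^+>\frac78$, then $z_3>0$. If $z_3>0$, then $\sigma<-\frac12$, $f>\frac78$, and $c<\frac18$.
\item[(d)] If $f^+>\frac78$, then $z_1>0$ and $\sigma<\frac52$. If $z_1>0$, then $\sigma>\frac12$, $c>\frac78$, and $v_n>\frac78$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\sigma\ge\frac12$, the data gates contribute $\nabla V_+$, so that
\[
v^+=\sat(w-\gamma v-\gamma\one-z_1\mathbf e_n)=0,\qquad w^+=\sat(v-\gamma w).
\]
For $\sigma\le-\frac12$, they contribute $\nabla V_-$, and $z_1=0$. Hence
\[
v^+=\sat(Mw+h-\gamma v),\qquad w^+=\sat(M^\top v-\gamma w-\gamma\one)=0 .
\]

For (c) and (d), note that $\rho|\sigma|\le2\rho L=\frac18$. If $z_3=0$, then \eqref{eq:c} gives $c^+\le\frac\rho4+\frac18<\frac78$. If $z_3>0$, then
\[
0\le(1-f)+4C^2c/\rho<-\rho(\sigma+\tfrac12)\le\tfrac18,
\]
which proves (c). Likewise, $z_1>0$ implies
\[
0\le(1-c)+(1-v_n)<\rho(\sigma-\tfrac12)\le\tfrac18 .
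\]
If $f^+>\frac78$, then \eqref{eq:f} gives $4z_1/\rho>z_2$. Thus $z_1>0$ and $4(\sigma-\frac12)>16(\sigma-2)$, that is, $\sigma<\frac52$.
\end{proof}

\subsection{Interconnected Loops}
A persistent system keeps the clock running when $\kappa=\kappa_0$.

\begin{proposition}\label{prop:run}
If $F$ is persistent and $\kappa=\kappa_0$, then the scheme for $\mathcal I(F,\kappa_0)$ has a solution with $u^0=0$ that does not converge.
\end{proposition}
\begin{proof}
Let $v(t)$ be a trajectory of $F$ with $v_n(t)\equiv1$. Start from $\xi^0=(1,0,v(0),0)$ and $u^0=0$, so that $y^0=0$. We show by induction that
\begin{align*}
\xi^{2t}&=(1,0,v(t),0),& y^{2t}&\in[0,\tfrac18],\\
\xi^{2t+1}&=(0,1,0,v(t)),& y^{2t+1}&\in[\tfrac78,1].
\end{align*}
The bounds on $y$ propagate by \eqref{eq:y}.

At an even time, \eqref{eq:lambda} gives $\sigma\in[\frac78,\frac98]$. Thus $z_1\ge3\rho/8$, $z_2=z_3=0$, and $(1-\theta)\sigma>\frac14$. By \eqref{eq:clock}, $(c^+,f^+)=(0,1)$. By Lemma~\ref{lem:step}(a), $(v^+,w^+)=(0,v(t))$.

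At an odd time, $\sigma\in[-\frac98,-\frac78]$. Thus $z_3\ge3\rho/8$ and $z_1=0$. By \eqref{eq:clock}, $(c^+,f^+)=(1,0)$. By Lemma~\ref{lem:step}(b), $(v^+,w^+)=(v(t+1),0)$.
\end{proof}

For the converse we must cover all initial states, including those at which the clock has the wrong amplitude or the registers contain no valid data.

\begin{proposition}\label{prop:stop}
If $\kappa\ne\kappa_0$, or if $F$ is transient, then the scheme for $\mathcal I(F,\kappa_0)$ is GAS.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:benign}(a), it suffices to show that every solution converges to $(Gp_\circ,p_\circ)$. After discarding finitely many iterates, we have $y^\ell\in[-1,2]$ for all $\ell\ge0$.

Suppose that $c^\ell>\frac78$ infinitely often. Shifting time by one if necessary, this happens at infinitely many even $\ell$. By Lemma~\ref{lem:step}(c) and (d), $c^{\ell+2}>\frac78$ implies $f^{\ell+1}>\frac78$ and
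\begin{equation}\label{eq:back}
c^{\ell+1}<\tfrac18,\qquad\sigma^{\ell+1}<-\tfrac12,\qquad c^\ell>\tfrac78,\qquad v_n^\ell>\tfrac78,\qquad\tfrac12<\sigma^\ell<\tfrac52 .
\end{equation}
By backward induction, \eqref{eq:back} holds at every even $\ell$. Take an even $\ell\ge2$. Equation \eqref{eq:y} gives $|y^\ell-c^{\ell-1}|\le\frac14$, so $c^\ell-y^\ell\in[\frac12,\frac54]$. Hence $\lambda=\sigma^\ell/(c^\ell-y^\ell)$ lies in $(\frac25,5)$, and \eqref{eq:lambda} forces $\kappa=\kappa_0$. Moreover, Lemma~\ref{lem:step}(a) and (b) give $w^\ell=0$ and $v^{\ell+1}=0$, and therefore
\[
w^{\ell+1}=v^\ell,\qquad v^{\ell+2}=F(v^\ell).
\]
So $F$ has a trajectory whose last coordinate always exceeds $\frac78$, and $F$ is not transient. This contradicts the hypothesis.

Therefore $c^\ell\le\frac78$ for all large $\ell$. From then on, $z_1=0$ by Lemma~\ref{lem:step}(d). Consequently $f^+\le\rho/4$, and from the next step on $z_3=0$ by Lemma~\ref{lem:step}(c). By \eqref{eq:y} and \eqref{eq:c}, Property~\ref{prop:gain} now applies to $\omega_1=|c-\rho/4|$ and $\omega_2=|c-y|$. Thus $\sigma^\ell\to0$, and all gates eventually vanish. Equation \eqref{eq:xi} gives $p^\ell\to p_\circ$, and \eqref{eq:contract} gives $u^\ell\to Gp_\circ$.
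\end{proof}

We arrive at the main result.

\begin{theorem}\label{thm:main}
From a Turing machine and an integer $\kappa_0\ge1$, one can compute a benign instance with $l=1206$ parameters and $m=19268$ inputs such that
\[
\cF=\begin{cases}\{\kappa_0\}&\text{if the machine is immortal,}\\ \emptyset&\text{otherwise.}\end{cases}
\]
Consequently, the following hold for benign instances of these dimensions.
\begin{enumerate}
\item[(a)] For each fixed $\kappa\ge1$, no algorithm decides whether \eqref{eq:scheme} is GAS, or whether it is ISS with respect to outer gradient errors.
\item[(b)] Every algorithm that always returns a number $\hat K\ge K$ returns arbitrarily large numbers on instances with $K=1$. In particular, $K$ is not computable.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $F$ from Lemma~\ref{lem:machine}. The construction of $\mathcal I(F,\kappa_0)$ is effective, and Propositions~\ref{prop:run} and~\ref{prop:stop} determine $\cF$. Part (a) follows from Theorem~\ref{thm:hooper} and Remark~\ref{rem:iss}. For (b), suppose there is an integer $\kappa_0$ such that $\hat K\le\kappa_0$ whenever $K=1$. The instance $\mathcal I(F,\kappa_0)$ has $K=\kappa_0+1$ if the machine is immortal and $K=1$ otherwise. The test $\hat K>\kappa_0$ would then decide immortality.
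\end{proof}

\begin{corollary}\label{cor:sets}
A set of positive integers equals $\cF$ for some benign instance, of unrestricted dimension, if and only if it is finite.
\end{corollary}
\begin{proof}
Necessity is Lemma~\ref{lem:benign}(b). For $n=1$, the system $F\equiv0$ is transient and $F\equiv1$ is persistent. They yield $\cF=\emptyset$ and $\cF=\{\kappa_0\}$, respectively. A direct sum of benign instances is benign, and the scheme acts on the summands independently. Its set $\cF$ is therefore the union of theirs.
\end{proof}

For example, $4$ parameters and $36$ inputs suffice for a scheme that is GAS with every number of inner iterations except $100$.

\section{Special Case}\label{sec:special}
The input bounds in Theorem~\ref{thm:main} have no effect on the optimal input for any admissible design. Yet without such bounds the scheme cannot carry out a computation of this kind. In this section we take $\cU=\mathbb R^m$, a general cost \eqref{eq:cost}, and a compact box $\cP$. We assume $0<\mu\le1/\|H\|$ and allow any $\nu>0$. Put
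\[
\Phi=(I-\mu H)^\kappa,\qquad\Gamma=G^\top H\Phi(I+\Phi)^{-1}G .
\]
Then $0\preceq\Phi\prec I$, and $\Phi$ commutes with $H$. With $e=u-Gp$, the scheme becomes
\begin{equation}\label{eq:free}
p^+=\Pi_\cP\big[p-\nu W(p-p_\circ)+\nu G^\top H\Phi e\big],\qquad e^+=\Phi e-G(p^+-p).
\end{equation}
Its only fixed point is the minimizer of $J$ on $\mathbb R^m\times\cP$. On a cycle $(e,p),(e',p')$ with $\delta=p'-p$, the second equation forces $e=-e'=(I+\Phi)^{-1}G\delta$. Cycles of period two therefore correspond to the solutions with $\delta\ne0$ of
\begin{equation}\label{eq:cycle}
\begin{aligned}
p'&=\Pi_\cP[p-\nu W(p-p_\circ)+\nu\Gamma\delta],\\
p&=\Pi_\cP[p'-\nu W(p'-p_\circ)-\nu\Gamma\delta].
\end{aligned}
\end{equation}
The next proof adapts the two-step energy of \citet{GO} and \citet{MW} by adding terms for the memory of the inner loop.

\begin{theorem}\label{thm:free}
Under the assumptions of this section, the following hold.
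\begin{enumerate}
\item[(a)] Every limit point of a solution has period one or two. The scheme is GAS if and only if \eqref{eq:cycle} has no solution with $\delta\ne0$.
\item[(b)] If $p_\circ\in\operatorname{int}\cP$, the scheme is GAS if and only if $W+2\Gamma\prec2\nu^{-1}I$. For such instances, stability for $\kappa$ implies stability for $\kappa+1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Every sufficiently large ball about the origin is invariant under the inner step, so each solution stays in a compact set. For $\ell\ge1$, test the projection in \eqref{eq:free} against $p^{\ell-1}$ to obtain
\begin{equation}\label{eq:vi}
\big\langle\nu^{-1}(p^{\ell+1}-p^\ell)+W(p^\ell-p_\circ)-G^\top H\Phi e^\ell,\ p^{\ell+1}-p^{\ell-1}\big\rangle\le0 .
\end{equation}
Let $q_i(e)=e^\top H\Phi^ie$ for $i=1,2$, let $\bar e^\ell=e^\ell+e^{\ell-1}$, and define
\[
E_\ell=\frac{|p^\ell-p^{\ell-1}|^2}{2\nu}+(p^\ell-p_\circ)^\top W(p^{\ell-1}-p_\circ)+\frac{q_2(\bar e^\ell)-q_1(e^\ell)-q_2(e^{\ell-1})}2 .
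\]
Since $G(p^{\ell+1}-p^{\ell-1})=\Phi\bar e^\ell-\bar e^{\ell+1}$, the left side of \eqref{eq:vi} equals
\[
E_{\ell+1}-E_\ell+\frac{|p^{\ell+1}-p^{\ell-1}|^2}{2\nu}+\frac{q_1(\bar e^{\ell+1})-q_2(\bar e^{\ell+1})}2 .
\]
As $q_1\ge q_2$, the bounded sequence $E_\ell$ decreases to a limit $E_\infty$, and
\begin{equation}\label{eq:sum}
\sum_{\ell\ge0}|p^{\ell+2}-p^\ell|^2\le2\nu(E_1-E_\infty).
\end{equation}
Furthermore,
\begin{equation}\label{eq:filter}
u^{\ell+3}-u^{\ell+1}=\Phi(u^{\ell+2}-u^\ell)+(I-\Phi)G(p^{\ell+2}-p^\ell).
\end{equation}
Let $\omega(u,p)$ be the distance from $(u,p)$ to its second iterate. By \eqref{eq:sum} and \eqref{eq:filter}, $\omega\to0$ along every solution, which proves the first claim.

A cycle of period two rules out GAS. If there is none, then $\omega$ vanishes only at the fixed point, and every solution converges to it. In that case $E_\infty$ is the energy of the fixed point, so $E_1-E_\infty\to0$ as the initial state approaches that point. By \eqref{eq:sum} and \eqref{eq:filter}, also $\sup_\ell\omega(u^\ell,p^\ell)\to0$. Continuity of $\omega$ on a compact invariant set gives Lyapunov stability.

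(b) Firm nonexpansiveness of $\Pi_\cP$, applied to \eqref{eq:cycle}, gives
\[
2|\delta|^2\le\nu\,\delta^\top(W+2\Gamma)\delta .
\]
So the matrix inequality excludes cycles. Suppose that it fails, and consider for $z\le-1$ the symmetric matrix
\[
Z(z)=\nu^{-1}(z-1)I+W+(z-1)G^\top H\Phi(zI-\Phi)^{-1}G .
\]
It is negative definite for large $|z|$, but not for $z=-1$. Hence $Z(z)\eta=0$ for some $z\le-1$ and $\eta\ne0$. Near the fixed point, \eqref{eq:free} is linear in $(e,p-p_\circ)$ and has the eigenvector $((1-z)(zI-\Phi)^{-1}G\eta,\eta)$ with eigenvalue $z$. Thus the scheme is not GAS. Finally, $\Gamma$ is nonincreasing in $\kappa$ in the semidefinite order.
\end{proof}

Active design constraints make the question hard, but leave it decidable.

\begin{proposition}\label{prop:conp}
Fix $\kappa\ge1$. For rational data of unrestricted dimension as in this section, with $p_\circ$ allowed to lie outside $\cP$, deciding GAS is coNP-complete.
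\end{proposition}
\begin{proof}
A certificate of failure specifies which coordinates are clipped to which bound in \eqref{eq:cycle}, together with an index $i$ such that $\delta_i>0$. It can be checked by linear programming.

For hardness, take a graph on the vertices $1,\dots,s$ and an integer $k\ge1$. Index the parameters by $0,\dots,s$. Define a symmetric matrix $\Gamma$ and a vector $b$ by
\[
\Gamma_{00}=4s^3,\qquad\Gamma_{0i}=\Gamma_{ii}=2s,\qquad b_0=4s^3+2sk-1,\qquad b_i=4s-1
\]
for $i\ge1$, with $\Gamma_{ij}=-2$ on edges and all other entries zero. The vertex block is at least $2I$ by diagonal dominance, so a Schur complement shows $\Gamma\succ0$.

Take $\mu=\nu=1$, $W=I$, $H=\frac12I$, $\cP=[0,1]^{s+1}$, and $p_\circ=-b$. To realize $\Gamma$, we need a rational $G$ with $G^\top G=2(2^\kappa+1)\Gamma$. It is found in polynomial time by completing squares and writing each coefficient $\alpha/\beta=\alpha\beta/\beta^2$ as a sum of rational squares, using the binary expansion of $\alpha\beta$. Now \eqref{eq:cycle} reduces to
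\[
\delta=\sat(\Gamma\delta-b)-\sat(-\Gamma\delta-b).
\]
If the graph has an independent set of size $k$, its indicator vector together with $\delta_0=1$ solves this equation.

Conversely, let $\delta\ne0$ be a solution. By symmetry we may assume $\delta_0\ge0$. For $i\ge1$ we have $(\Gamma\delta)_i\ge-(4s-2)>-b_i$, so $\delta_i\ge0$. If $\delta_i>0$, then
\[
2s(\delta_0+\delta_i)-2\sum_{j\text{ adjacent to }i}\delta_j>4s-1 .
\]
This forces $\delta_0,\delta_i>\frac12$ and $\delta_j<\frac12$ for all neighbors $j$. Hence the vertices with $\delta_i>0$ form an independent set, and $\delta_0>0$. Finally, $(\Gamma\delta)_0>b_0$ gives $\sum_{i\ge1}\delta_i>k-1$. By Theorem~\ref{thm:free}(a), the scheme fails to be GAS exactly when the graph has an independent set of size $k$.
\end{proof}

\section{Conclusion}
Small-gain estimates such as Lemma~\ref{lem:benign}(b) give a computable number of inner iterations that guarantees global stability. We have shown that no algorithm can make such estimates tight on every instance, or even tight within a constant factor, already for strongly convex quadratic problems with box constraints. The obstruction comes from transient saturation of the inner iterates far from the solution. Our instances are highly structured and have a large coupling matrix $G$, so they do not indicate how typical design problems behave. The least dimension in which stability is undecidable remains open.

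\appendix
\section*{Appendix}
We prove Lemma~\ref{lem:machine}. To keep the dimension fixed, the transition table is stored in one rational coefficient, and a timer forces it to be reloaded. We may assume that the machine has at least one transition, since otherwise $F\equiv0$ will do.

\paragraph*{Step 1: Two stacks}
Encode states and tape symbols by distinct binary blocks of equal length. Stack~1 holds the tape to the left of the head. Stack~2 holds the state, the scanned symbol, and the tape to the right. There are eight \emph{instructions}, each of which pushes or pops a given bit on a given stack. A pop is legal only if that bit is on top. A transition from state and symbol $(q,a)$ to $(q',a')$ yields \emph{rules}, which are words of instructions:
\begin{itemize}
\item If the head moves right: pop $q,a$ from stack~2, push $a'$ on stack~1, and push $q'$ on stack~2.
\item If it moves left, one rule for each tape symbol $b$: pop $q,a$ from stack~2, pop $b$ from stack~1, and push $a',b,q'$ on stack~2 in this order.
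\end{itemize}
The machine is immortal if and only if some infinite sequence of rules is legal from some pair of infinite binary stacks. For the ``if'' part, replace the blocks that are never popped by blanks. List all rules in a word $\Omega=\#r_1\#r_2\cdots\#r_k$ over nine letters, namely the instructions and a separator $\#$. Let $N$ be its length.

\paragraph*{Step 2: Nineteen affine maps}
We identify each alphabet used below with a subset of $\{1,\dots,19\}$. For a letter $a$, let
\[
\psi_a(t)=\frac{t+2a}{41},\qquad I'_a=\psi_a([0,1]),\qquad I_a=\psi_a\big([\tfrac2{41},\tfrac{39}{41}]\big).
\]
The intervals $I'_a$ are disjoint and lie in $[\frac2{41},\frac{39}{41}]$. The \emph{code} of an infinite word $a_1a_2\cdots$ is $\lim_j\psi_{a_1}\circ\dots\circ\psi_{a_j}(0)$, and it belongs to $I_{a_1}$. To push $a$ on a real register means to apply $\psi_a$. To pop $a$ means to test for $a$ and apply $\psi_a^{-1}$. The \emph{strict} test for $a$ is membership in $I_a$, and the \emph{lax} test is membership in $I'_a$.

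We use six registers $\zeta=(\zeta_1,\zeta_2,\pi,g,\tau,o)\in[0,1]^6$. They hold the two stacks, the program, a list of future moves, a timer, and a mode. Let $\pi_\Omega$ be the code of the periodic word $\Omega\Omega\cdots$, which is rational. There are nineteen \emph{moves}:
\begin{itemize}
\item \emph{Skip} $a$, for each of the nine letters: test for mode $0$ and pop $a$ from $\pi$.
\item \emph{Start}: test for mode $0$, pop $\#$ from $\pi$, and set $o=1$.
\item \emph{Execute} $a$, for each of the eight instructions: test for mode $1$, pop $a$ from $\pi$, and apply the instruction to $\zeta_1$ or $\zeta_2$.
\item \emph{Reset}: test for mode $1$, test $\pi$ for $\#$, and set $(\pi,\tau,o)=(\pi_\Omega,1,0)$.
\end{itemize}
In addition, move number $i$ pops $i$ from $g$. Every move other than reset also tests the timer and lowers $\tau$ by $1/(4N)$. The strict timer test is $\tau\ge\frac12$ and the lax one is $\tau\ge\frac14$. The strict test for mode $j$ is $o=j$ and the lax one is $|o-j|\le\frac13$.

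Move $i$ is thus a rational affine map $T_i$. Its strict tests define a box $B_i$ and its lax tests a box $B'_i$, which is a neighborhood of $B_i$ in the cube. We have $T_i(B'_i)\subset[0,1]^6$, and the tests on $g$ make the boxes $B_i'$ pairwise disjoint. A \emph{strict run} is an infinite sequence of moves, from some initial point, that passes all strict tests. A \emph{lax run} is defined likewise.

If the machine is immortal, there is a strict run. Let $\zeta_1,\zeta_2$ encode the initial stacks, and let $(\pi,\tau,o)=(\pi_\Omega,1,0)$. For each rule in the legal sequence, skip to the $\#$ before it, start, execute the rule, and reset. The timer never drops below $\frac34$. Take the initial $g$ to be the code of this sequence of moves.

Conversely, suppose there is a lax run. The timer forces infinitely many resets. After the first one, $\pi$ and $o$ hold exact values, so exactly one complete rule is executed between consecutive resets. The registers $\zeta_1,\zeta_2$ may hold arbitrary reals. However, if a pop is matched to an earlier push of a bit $a$, then the operations on that register in between cancel. The register therefore lies in $I'_a$, and the popped bit must be $a$. The unmatched pops, in order and continued arbitrarily if they are finitely many, define two infinite binary stacks. The sequence of rules is legal from these stacks, so the machine is immortal.

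\paragraph*{Step 3: A saturated system}
For a box $B\subset[0,1]^6$, let $d_B(\zeta)$ be the $\ell^1$ distance from $\zeta\in[0,1]^6$ to $B$. It is a sum of twelve terms of the form $\sat(\pm(\zeta_j-b))$. Define
\begin{align*}
T(\zeta)&=\sat\Big(\sum_i\sat\big(T_i(\zeta)-\Theta\,d_{B'_i}(\zeta)\one\big)\Big),\\
\chi(\zeta)&=\sat\Big(\sum_i\sat\big(1-\Theta\,d_{B_i}(\zeta)\big)\Big).
\end{align*}
From the boxes and the maps $T_i$, one can compute an integer $\Theta$ so large that $T=T_i$ on each $B'_i$ and $\chi=0$ outside $\bigcup_iB'_i$. Moreover, $\chi=1$ on each $B_i$.

The pair $(T,\chi)$ is computed by three layers of saturated affine units. The first layer holds a copy of $\zeta$ and the $2\cdot19\cdot12$ distance terms. The second holds the $19\cdot7$ summands. The third holds the seven outputs, with $\chi$ last. Feed the first six outputs back as the input $\zeta$, and update all layers simultaneously. This defines a saturated system of dimension $n=462+133+7=602$, all of whose trajectories satisfy
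\[
\zeta(t+3)=T(\zeta(t)),\qquad v_n(t+3)=\chi(\zeta(t)).
\]
If $v_n$ never vanishes on some trajectory, then $\zeta(0),\zeta(3),\dots$ follows a lax run, and the machine is immortal. Thus the system is transient whenever the machine is not immortal.

If the machine is immortal, let $\zeta_\star$ be the initial point of a strict run. Initialize the first two layers with the values computed from $\zeta_\star$, and the third with $(\zeta_\star,1)$. Then $\zeta(1)=\zeta(2)=T(\zeta_\star)$ and $v_n(1)=v_n(2)=1$. Every $\zeta(t)$ lies on the strict run, so $v_n\equiv1$ and the system is persistent. \qed

\end{document}
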